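# The Nadaraya–Watson re-scaling as a limit on stable learning rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n=e^{\alpha d}$ noiseless samples of a single-index function, drawn uniformly on the sphere in $\mathbb R^d$, Nadaraya–Watson smoothing is predicted to return the true link with its argument multiplied by a factor no larger than $r=\sqrt{1-e^{-2\alpha}}$. We determine how far this can be improved by any rule, linear or not, that is $\Lambda$-Lipschitz in the labels in the maximum norm. For fixed $\alpha$ and $\Lambda$, as $d\to\infty$, we classify the re-scalings that such a rule can produce for all smooth links at once. The answer depends on $\Lambda$ only through the largest odd integer $m\le\Lambda$. In particular, no rule with $\Lambda<3$ improves on $r$. Vanishing mean-squared error for all Lipschitz links is possible exactly when $e^{-2\alpha}\le 1-m^{-2}$. We also find the optimal mean-squared error for a known, uniformly continuous link. Finally, we drop the stability assumption and allow adversarial label errors of sufficiently small size $\varepsilon$. For Lipschitz targets with a fixed number of indices, at test points of overlap at most $\tau<r$, the minimax error converges to an explicit odd multiple of $\varepsilon$.

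## I. Introduction

Suppose that we observe labels $y_\mu=f(x_\mu)$ at inputs $X=(x_1,\dots,x_n)$ on the unit sphere in $\mathbb R^d$, and wish to predict $f$ at a new point $x$. The Nadaraya–Watson (NW) smoother with a radial kernel predicts

$$
\hat f(x)=\frac{\sum_\mu e^{\beta d\langle x,x_\mu\rangle}y_\mu}{\sum_\mu e^{\beta d\langle x,x_\mu\rangle}}. \tag{1}
$$

Zavatone-Veth and Pehlevan [1] studied (1) for uniform inputs, $n=e^{\alpha d}$ and single-index targets $f(x)=g(\langle w,x\rangle)$. Through a heuristic mapping to the random energy model [2,3], they obtained $\hat f(x)\sim g(r_*\langle w,x\rangle)$. The factor $r_*$ increases with $\beta$ until condensation, where it stops at

$$
r=\sqrt{1-e^{-2\alpha}}<1 .
$$

They also asked why direct smoothing does so poorly in high dimensions. Which feature of (1) is responsible for the ceiling $r$, and what does it cost to exceed it?

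We answer in terms of sensitivity to the labels. A *rule* is a measurable map $\hat f(x;X,y)$, one for each $d$. Call it *$\Lambda$-stable* if

$$
|\hat f(x;X,y)-\hat f(x;X,y')|\le\Lambda\|y-y'\|_\infty \tag{2}
$$

for all $x,X,y,y'$. Every rule that is nondecreasing in the labels and commutes with adding a constant is 1-stable [4], because $y\le y'+\|y-y'\|_\infty$. This covers NW with any nonnegative kernel, nearest neighbors, local medians and harmonic label propagation. Condition (2) also admits signed weights and rules that learn $w$ from the labels. Throughout, $\Lambda\ge1$ is fixed and

$$
m=\text{the largest odd integer not exceeding }\Lambda .
$$

Our main result, Theorem 1, lists all maps $\sigma$ for which a $\Lambda$-stable rule can converge to $g(\sigma(\langle w,x\rangle))$ for every smooth link $g$. If $\Lambda<3$, then necessarily $|\sigma(\rho)|\le r|\rho|$. The ceiling of [1] therefore survives any change of kernel and any nonlinearity within this class. It lifts abruptly at $\Lambda=3$, and can rise again only at $5,7,\dots$. Theorems 2 and 3 give the corresponding sharp results for the generalization error. Theorem 4 shows that the same odd integers govern the minimax error of arbitrary rules under small bounded label errors. None of our proofs relies on the heuristic calculation in [1].

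Random energy methods have also been applied to associative memories [3] and kernel density estimation [5]. These works analyze particular algorithms. The closest lower bounds that we know come from two other directions. Mayer, Ullrich and Vybíral [6] proved a curse of dimensionality for recovering ridge functions in the uniform norm, and the easy part of Theorem 1 uses the familiar device of hiding a bump in an unsampled cap. For linear models, Du et al. [7] and Lattimore, Szepesvári and Weisz [8] showed that amplifying label errors by at most $\Lambda$ can require $\exp(\Omega(d/\Lambda^2))$ queries. See [9] for the role of the Lebesgue constant in that setting. These results do not identify the exact threshold for an unknown link or its dependence on parity.

We borrow three classical tools: Lipschitz extension [10], the two-point argument of optimal recovery [11], and the alternating paths used to study sums of two ridge functions [12,13].

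## II. Re-scaling laws for spherical data

Fix $\alpha>0$ and put $n=\lceil e^{\alpha d}\rceil$. Unless stated otherwise, the inputs are independent and uniform on the unit sphere. We write $f(X)$ for the vector of labels. Primes distinguish objects and never denote derivatives.

Fix $0<\tau\le1$. A rule *realizes* $\sigma:[-\tau,\tau]\to\mathbb R$ if, for every smooth Lipschitz link $g:\mathbb R\to\mathbb R$ and every $|\rho|\le\tau$,

$$
\hat f(x)\longrightarrow g(\sigma(\rho))\quad\text{in probability as }d\to\infty .
$$

Here $(x,w)$ is a uniformly random pair of unit vectors with $\langle w,x\rangle=\rho$, independent of $X$.

**Theorem 1.** *Some $\Lambda$-stable rule realizes $\sigma$ if and only if $\sigma$ is odd, $|\sigma|\le r$, and, for all $\rho,\rho'\in[-\tau,\tau]$,*

$$
\left|\arcsin\frac{\sigma(\rho)}r-\arcsin\frac{\sigma(\rho')}r\right|\le m\,|\arcsin\rho-\arcsin\rho'| . \tag{3}
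$$

*These conditions remain necessary for any design of $n$ unit vectors independent of $(x,w)$.*

Taking $\rho'=0$ shows that the largest realizable re-scaling is

$$
|\sigma(\rho)|=r\sin\big(\min\{m\arcsin|\rho|,\ \pi/2\}\big).
$$

For $m=1$ this is $r|\rho|$, the condensed-phase law of [1]. For $m=3$ it is the Chebyshev polynomial $r(3\rho-4\rho^3)$ on $0\le\rho\le1/2$.

For a linear map $\sigma(\rho)=s\rho$ with $s\ge0$, differentiation turns (3) into $s\sqrt{1-\rho^2}\le m\sqrt{r^2-s^2\rho^2}$. This map is therefore realizable exactly when

$$
s\le\frac{mr}{\sqrt{1+(m^2-1)\tau^2}} . \tag{4}
$$

In particular, the re-scaling can be removed ($s=1$) exactly when

$$
e^{-2\alpha}\le(1-\tau^2)(1-m^{-2}). \tag{5}
$$

At the load $\alpha=0.1$ simulated in [1], no rule with $\Lambda<3$ exceeds $s=r\approx0.43$. A rule with $\Lambda=3$ attains $s=1$ for all $|\rho|\le0.28$.

### A. The projected sample

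We need only two facts about the inputs, both proved in Appendix A. They say that low-dimensional projections of the sample fill a ball of radius $r$.

**Lemma 1.** *(a) Let $X$ be any $n$ unit vectors, let $P$ project onto an independent, uniformly random plane, and fix $R>r$. Then $\max_\mu|Px_\mu|\le R$ with probability tending to one.*

*(b) Let the inputs be uniform and fix $\ell$. There is $\eta_d=O(\log d/d)$ such that, for large $d$, the following holds with probability at least $1-e^{-d}$. For every orthogonal projection $P$ of rank at most $\ell$ and every $p\in\mathbb R^d$ with $|p|\le r$, some input satisfies $|P(x_\mu-p)|\le\eta_d$.*

Suppose that $f,f'$ are $L$-Lipschitz and that each depends on at most $\ell/2$ directions. On the event in (b), projecting onto the span of those directions gives

$$
\sup_{|p|\le r}|f(p)-f'(p)|\le\|f(X)-f'(X)\|_\infty+2L\eta_d . \tag{6}
$$

### B. The lower bound

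The hard targets are two interleaved staircases.

**Lemma 2.** *For odd $m$ and $0<\kappa<1$, there are smooth nondecreasing functions $G_0,G_1$, constant on $(-\infty,0]$ and on $[m+\kappa,\infty)$, such that $G_0(0)=0$, $G_1(m+\kappa)=m+2$, and*

$$
|G_0(u)-G_1(u')|\le1\quad\text{whenever }|u-u'|\le1 .
$$

*Proof.* Let $\chi$ increase smoothly from 0 to 1 on $[0,\kappa]$ and be constant on either side. Set

$$
G_0(u)=2\sum_{j=0}^{(m-1)/2}\chi(u-2j),\qquad G_1(u)=1+G_0(u-1).
$$

Telescoping gives $G_0(u)-G_0(u-2)\le2$. If $|u-u'|\le1$, then

$$
G_0(u)-1\le1+G_0(u-2)\le G_1(u')\le 1+G_0(u).
$$

The other properties are immediate. ∎

*Proof of necessity in Theorem 1.* The pairs $(g,w)$ and $(g(-\,\cdot),-w)$ define the same target. Hence $g(\sigma(\rho))=g(-\sigma(-\rho))$ for every $g$, so $\sigma$ is odd.

Let $(x,v)$ be a uniformly random orthonormal pair, let $P$ project onto its span, and put

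$$
w_\rho=\rho x+\sqrt{1-\rho^2}\,v . \tag{7}
$$

Each $(x,w_\rho)$ has the required distribution. Suppose that $|\sigma(\rho)|>R>r$, and take a link that vanishes on $[-R,R]$ and equals 1 at $\sigma(\rho)$. By Lemma 1(a), its labels agree with those of the zero link with probability tending to one. This is a contradiction, so $|\sigma|\le r$.

Now suppose that (3) fails. The angle between $w_\rho$ and $w_{\rho'}$ is $\theta=|\arcsin\rho-\arcsin\rho'|>0$. For $|q|\le R$, define

$$
u(q)=\frac1\theta\left(\arcsin\frac qR-\arcsin\frac{\sigma(\rho)}R\right).
$$

After exchanging $\rho$ and $\rho'$ if needed, we can choose $R>r$ and $\kappa\in(0,1)$ so that $u(\sigma(\rho'))>m+\kappa$.

On the event of Lemma 1(a), each $Px_\mu/R$ is the projection of a unit vector. The triangle inequality for the angles between that vector, $w_\rho$ and $w_{\rho'}$ gives

$$
\big|u(\langle w_\rho,x_\mu\rangle)-u(\langle w_{\rho'},x_\mu\rangle)\big|\le1\quad\text{for all }\mu .
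$$

Take $g=G_0\circ u$ and $g'=G_1\circ u$. They vary only on $[\sigma(\rho),\sigma(\rho')]\subset(-R,R)$, so they extend by constants to smooth Lipschitz links. By Lemma 2, the targets $f=g(\langle w_\rho,\cdot\rangle)$ and $f'=g'(\langle w_{\rho'},\cdot\rangle)$ satisfy

$$
\|f(X)-f'(X)\|_\infty\le1,\qquad g'(\sigma(\rho'))-g(\sigma(\rho))=m+2 . \tag{8}
$$

The two predictions thus differ by at most $\Lambda$, while their limits differ by $m+2>\Lambda$. This is a contradiction. ∎

### C. A rule that attains the bound

The converse compares two targets along a path that alternates between their links. A path that starts at one link and ends at the other has odd length. This is the origin of $m$.

**Lemma 3.** *Let $\sigma$ satisfy the conditions of Theorem 1. Let $x,w,w'$ be unit vectors, with $\rho=\langle w,x\rangle$ and $\rho'=\langle w',x\rangle$ in $[-\tau,\tau]$. For any links $g,g'$,*

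$$
|g(\sigma(\rho))-g'(\sigma(\rho'))|\le m\sup_{|p|\le r}|g(\langle w,p\rangle)-g'(\langle w',p\rangle)| .
$$

*Proof.* Since $\sigma$ is odd, we may replace $(g',w')$ by $(g'(-\,\cdot),-w')$. So assume that the angle $\theta$ between $w$ and $w'$ is at most $\pi/2$. Call $a,a'\in[-\pi/2,\pi/2]$ *adjacent* if

$$
|a-a'|\le\theta\quad\text{and}\quad|a+a'|\le\pi-\theta .
$$

A unit vector with overlaps $\sin a$ and $\sin a'$ with $w$ and $w'$ exists exactly when $a,a'$ are adjacent. Indeed, the Gram determinant of the three vectors is

$$
(\cos(a-a')-\cos\theta)(\cos(a+a')+\cos\theta),
$$

and the two factors have a nonnegative sum. In particular, $\psi=\arcsin\rho$ and $\psi'=\arcsin\rho'$ are adjacent.

Put $a_0=\arcsin(\sigma(\rho)/r)$ and $a_m=\arcsin(\sigma(\rho')/r)$. By (3) and oddness,

$$
|a_0-a_m|\le m|\psi-\psi'|\le m\theta,\qquad |a_0+a_m|\le m|\psi+\psi'| .
$$

If $m=1$, these two points are adjacent.

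If $m\ge3$, let $J=[\theta-\pi/2,\ \pi/2-\theta]$. For $0<j<m$, let $a_j$ be the point of $J$ nearest to $a_0+j(a_m-a_0)/m$. Consecutive points differ by at most $\theta$. For interior steps this holds because projection onto $J$ is a contraction. For the first step, the interval $[a_0-\theta,a_0+\theta]$ meets $J$ and contains the unprojected point, so it contains $a_1$. The last step is the same. Every consecutive pair has a member in $J$, so its sum is at most $\pi-\theta$ in absolute value. Hence consecutive points are adjacent.

Put $q_j=r\sin a_j$. Since adjacency is symmetric, each of the $m$ differences

$$
g(q_0)-g'(q_1),\quad g'(q_1)-g(q_2),\quad\dots,\quad g(q_{m-1})-g'(q_m)
$$

is bounded in absolute value by the supremum in the statement. Summing them proves the lemma. ∎

*Proof of sufficiency in Theorem 1.* Let $L_d=d^{3/4}$ and define

$$
\hat f(x;X,y)=\inf_{g',w'}\Big\{g'\big(\sigma(\langle w',x\rangle)\big)+m\|y-f'(X)\|_\infty\Big\}. \tag{9}
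$$

Here $f'=g'(\langle w',\cdot\rangle)$, and the infimum runs over $L_d$-Lipschitz links $g'$ and unit vectors $w'$ with $|\langle w',x\rangle|\le\tau$. Each term is at least $y_1-2L_d$, so the infimum is finite. As an infimum of $m$-Lipschitz functions of $y$, it is $m$-stable.

Let $y=f(X)$ with $g$ being $L_d$-Lipschitz and $|\rho|\le\tau$. Taking $f'=f$ bounds (9) from above. Lemma 3 and (6) bound every term from below. On the event of Lemma 1(b) with $\ell=2$, we obtain

$$
g(\sigma(\rho))-2mL_d\eta_d\le\hat f(x)\le g(\sigma(\rho)). \tag{10}
$$

Since $L_d\eta_d\to0$, the rule realizes $\sigma$, uniformly in $x$ and $w$. ∎

Nonlinearity is essential for the gain at $\Lambda\ge3$. Consider a linear rule $\sum_\mu W_\mu(x,X)y_\mu$ with $\sum_\mu|W_\mu|\le\Lambda$, and an $L$-Lipschitz link vanishing on $[-R|\rho|,R|\rho|]$, where $R>r$. With probability tending to one, $\max_\mu|\langle x,x_\mu\rangle|\le R$. On this event, (7) gives $\mathbb E_v|y_\mu|\le L/\sqrt{d-1}$ for every $\mu$, so $\hat f(x)\to0$. A linear rule therefore obeys $|\sigma(\rho)|\le r|\rho|$ for every fixed $\Lambda$.

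## III. Mean-squared generalization error

Now let $x$ and $w$ be independent and uniform. Then $z=\sqrt d\,\langle w,x\rangle$ converges to a standard Gaussian $Z$. The ratio of their densities tends to one uniformly on compact sets. We consider

$$
f(x)=h(z),\qquad E_d(h)=\mathbb E\big[(\hat f(x)-f(x))^2\big].
$$

For a positive-homogeneous link, $E_d(h)/\mathbb E[h(Z)^2]$ is asymptotically the relative error considered in [1]. The lower bounds in this section hold for any design independent of $(x,w)$.

Write $w$ in the form (7) with $\rho=z/\sqrt d$, so that $z$ is independent of $(x,v)$. The labels are $h(\xi_\mu(z,v))$, where

$$
\xi_\mu(z,v)=z\langle x,x_\mu\rangle+\sqrt{d-z^2}\,\langle v,x_\mu\rangle .
$$

Fix $T$ and $R>r$. On $[-T,T]$ the second term has slope at most $T/\sqrt{d-T^2}$. Apply Lemma 1(a) with a radius between $r$ and $R$. With probability tending to one,

$$
|\xi_\mu(a,\pm v)-\xi_\mu(b,\pm v)|\le R|a-b|\quad\text{for all }\mu\text{ and }|a|,|b|\le T. \tag{11}
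$$

### A. Unknown link

**Theorem 2.** *There is a $\Lambda$-stable rule with $E_d(h)\to0$ for every Lipschitz $h$ if and only if $mr\ge1$, that is, $e^{-2\alpha}\le1-m^{-2}$.*

Thus no fixed load suffices when $\Lambda<3$. For $3\le\Lambda<5$, the threshold is $n=(9/8)^{d/2}$.

*Proof.* Suppose that $mr<1$. Choose $R>r$ and $\kappa\in(0,1)$ with $(m+\kappa)R<1$, and put $h_i(z)=G_i(z/R)$. Let $z$ lie in the interval $[(m+\kappa)R-1,\,0]$, which has positive length.

By (11) and Lemma 2, the labels generated by $h_0$ at $(z,v)$ and by $h_1$ at $(z+1,v)$ differ by at most 1. The true values are $h_0(z)=0$ and $h_1(z+1)=m+2$. One of the two errors is therefore at least $(m+2-\Lambda)/2$. The density of $z$ is bounded below on $[-1,1]$, so integration gives

$$
\liminf_{d\to\infty}\,[E_d(h_0)+E_d(h_1)]>0 .
$$

Conversely, suppose that $mr\ge1$, and put $\tau_d=\log d/\sqrt d$. By (4), we may use (9) with $\sigma(\rho)=s_d\rho$ on $[-\tau_d,\tau_d]$, where $s_d=1-O(\tau_d^2)$. Clip the output to $[-d,d]$, which preserves stability.

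For large $d$, the link $h(\sqrt d\,\cdot)$ is $L_d$-Lipschitz. When $|z|\le\log d$ and the event of Lemma 1(b) holds, (10) gives

$$
\hat f(x)=h(s_dz)+o(1)=h(z)+o(1)
$$

uniformly. The remaining event has probability at most $2e^{-(\log d)^2/2}+e^{-d}$, and the error there is $O(d)$. Hence $E_d(h)\to0$. ∎

### B. Known link

We next allow the rule to depend on $h$. Define

$$
\omega_\pm(u)=\sup\{|h(a)-h(\pm b)|:|a-b|\le u\}\in[0,\infty].
$$

Let $\mathcal K$ be the convex set of functions $H$ that satisfy, for both signs,

$$
|H(a)-H(\pm b)|\le\Lambda\,\omega_\pm(r|a-b|)\quad\text{for all }a,b. \tag{12}
$$

The re-scaled link $H(z)=h(rz)$ belongs to $\mathcal K$ already for $\Lambda=1$.

**Theorem 3.** *For every uniformly continuous $h$,*

$$
\lim_{d\to\infty}\ \inf_{\Lambda\text{-stable rules}}E_d(h)=\min_{H\in\mathcal K}\mathbb E\big[(h(Z)-H(Z))^2\big].
$$

*Proof.* The modulus $\omega_+$ is continuous and grows at most linearly, as does $h$. Moving $b$ toward $a$ shows that $\omega_-$ is either identically infinite or finite and continuous.

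*Lower bound.* Let $F_v(z)$ be the prediction at $(z,v)$. We have $\xi_\mu(-z,-v)=-\xi_\mu(z,v)$. On the event (11), stability therefore gives

$$
|F_v(a)-F_v(b)|\le\Lambda\omega_+(R|a-b|),\qquad |F_v(a)-F_{-v}(-b)|\le\Lambda\omega_-(R|a-b|),
$$

and the same inequalities with $v$ and $-v$ exchanged. Thus $H=(F_v+F_{-v})/2$ satisfies (12) on $[-T,T]$, with $R$ in place of $r$. By convexity, its squared error is at most the average of those of $F_v$ and $F_{-v}$.

Since $v$ and $-v$ have the same law, the lower limit of the optimal error is at least

$$
\inf_H\mathbb E\big[(h(Z)-H(Z))^2\mathbf 1_{|Z|\le T}\big],
$$

where $H$ ranges over this relaxed class. Take near-minimizers as $T\to\infty$ and $R\downarrow r$. They are equicontinuous and have bounded errors, so they are locally bounded. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to an element of $\mathcal K$. Fatou's lemma gives the lower bound. The same compactness argument shows that the minimum is attained.

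*Upper bound.* Fix $H\in\mathcal K$ and $T\ge1$, and let $B=\max_{[-T,T]}|H|=O(T)$. Write $y_{w'}$ for the labels generated by $(h,w')$, and put $z'=\sqrt d\langle w',x\rangle$. Use the $\Lambda$-stable rule

$$
\hat f(x;X,y)=\inf_{w':\,|z'|\le T}\big\{H(z')+\Lambda\|y-y_{w'}\|_\infty\big\},
$$

clipped to $[-B,B]$. We claim that on the event of Lemma 1(b) with $\ell=2$,

$$
|H(z)-H(z')|\le\Lambda\|y_w-y_{w'}\|_\infty+o(1), \tag{13}
$$

uniformly over $w,w'$ with $|z|,|z'|\le T$.

Choose $w''=\pm w'$ with $\langle w,w''\rangle\ge0$, and put $z''=\pm z'$. Fix $D$, and take $|a|,|b|\le D$ with $|a-b|\le r|z-z''|$. Set

$$
p=\frac{(a+b)(w+w'')}{\sqrt d\,|w+w''|^2}+\frac{(a-b)(w-w'')}{\sqrt d\,|w-w''|^2},
$$

omitting the second term if $w=w''$. Then $\sqrt d\langle w,p\rangle=a$ and $\sqrt d\langle w'',p\rangle=b$. Since $|z-z''|\le\sqrt d\,|w-w''|$, we also have $|p|^2\le r^2+2D^2/d$.

Shrink $p$ into the ball of radius $r$ and apply Lemma 1(b). Some input then has $\sqrt d\langle w,x_\mu\rangle$ and $\sqrt d\langle w'',x_\mu\rangle$ within $O(\log d/\sqrt d)$ of $a$ and $b$. By uniform continuity,

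$$
\|y_w-y_{w'}\|_\infty\ge\omega^D_\pm(r|z-z''|)-o(1),
$$

where $\omega_\pm^D$ is defined like $\omega_\pm$ but with $|a|,|b|\le D$.

As $D\to\infty$, the continuous functions $\min\{\Lambda\omega^D_\pm,2B\}$ increase to $\min\{\Lambda\omega_\pm,2B\}$. By Dini's theorem the convergence is uniform on $[0,2T]$. By (12), the limit evaluated at $r|z-z''|$ bounds $|H(z)-H(z')|$. This proves (13).

It follows that $\hat f(x)=H(z)+o(1)$ uniformly when $|z|\le T$. The remaining events contribute at most $C\,\mathbb E[(1+Z^2)\mathbf 1_{|Z|>T}]+o(1)$ to the error, with $C$ independent of $T$. Letting $d\to\infty$ and then $T\to\infty$ completes the proof. ∎

Two consequences bear directly on [1].

First, let $h\ne0$ be positive-homogeneous of degree $k\in(0,1]$, such as the rectifier. The limiting error vanishes exactly when $h\in\mathcal K$, that is, when $\omega_\pm(u)\le\Lambda\omega_\pm(ru)$ for all $u$. Since $\omega_\pm(ru)=r^k\omega_\pm(u)$ and $0<\omega_+(1)<\infty$, the condition is

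$$
\Lambda\ge r^{-k}.
$$

Reference [1] proposes removing the pointwise bias for such links by dividing (1) by $r_*^k$. In the condensed phase, that estimator has stability constant $r^{-k}$. No rule with a smaller constant has vanishing generalization error.

Second, the optimal limiting errors for $h(z)=z$ and $h(z)=|z|$ are, respectively,

$$
(1-\Lambda r)_+^2\qquad\text{and}\qquad(1-2/\pi)(1-\Lambda r)_+^2 .
$$

Indeed, $\mathcal K$ consists of the $\Lambda r$-Lipschitz functions in the first case and the even ones in the second. Comparing two independent copies of $Z$ gives

$$
\operatorname{Var}(h(Z)-H(Z))\ge(1-\Lambda r)_+^2\operatorname{Var}h(Z).
$$

The bound is attained by $\min\{\Lambda r,1\}\,h$ plus a constant. For the linear link, the condensed-phase bias term $(1-r)^2$ in the conjecture of [1] is thus the best total error of any 1-stable rule.

## IV. Bounded label errors and multi-index targets

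We now drop the stability assumption and allow several indices. Fix $K\ge1$, $L>0$ and $0<\tau<r$. Let $\mathcal F(x)$ consist of the $L$-Lipschitz functions that satisfy $f=f\circ P$ for some orthogonal projection $P$ of rank at most $K$ with $|Px|\le\tau$. Define the minimax error

$$
\mathcal R_d=\inf_{\hat f}\ \sup\big\{|\hat f(x;X,y)-f(x)|:\ f\in\mathcal F(x),\ \|y-f(X)\|_\infty\le\varepsilon\big\},
$$

where the infimum is over all rules. Let $M$ be the least odd integer such that

$$
M\ge\sqrt{\frac{1-\tau^2}{r^2-\tau^2}} .
$$

Since $r<1$, we have $M\ge3$.

**Theorem 4.** *There is $c=c(\alpha,\tau)>0$ such that, for each fixed $0\le\varepsilon\le cL$ and a uniform test point $x$, we have $\mathcal R_d\to M\varepsilon$ in probability. The upper bound holds for every $\varepsilon$ and is attained by an $M$-stable rule.*

*Proof. Lower bound.* By (4), the map $\sigma(\rho)=\rho$ violates (3) with $m=M-2$. The construction in (8) gives two smooth links depending only on $\alpha$ and $\tau$. With probability tending to one, the resulting single-index targets differ by at most 1 on the inputs and by $M$ at $x$.

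Multiply both targets by $2\varepsilon$. They belong to $\mathcal F(x)$ if $\varepsilon\le cL$. The midpoint of their label vectors is within $\varepsilon$ of each. On those labels, every rule errs by at least $M\varepsilon$ for one of the two targets.

*Upper bound.* Let $f,f'\in\mathcal F(x)$ have projections $P,P'$. For $1\le j\le M$, define

$$
p_j=\frac1M\begin{cases}(M-j)Px+(j-1)P'x+x,&j\text{ odd},\\[2pt](M-j+1)Px+jP'x-x,&j\text{ even}.\end{cases}
$$

Then $Pp_1=Px$ and $P'p_M=P'x$. For odd $j$, the step $p_j-p_{j+1}=2(x-P'x)/M$ lies in $\ker P'$. For even $j$, it equals $2(Px-x)/M$ and lies in $\ker P$. Hence

$$
f(x)-f'(x)=\sum_{j=1}^M(-1)^{j+1}\big[f(p_j)-f'(p_j)\big]. \tag{14}
$$

Write $Mp_j=aPx+bP'x\pm x$. Here $a,b\ge0$ and $a+b=M\mp1$, and $a,b\ge2$ when the sign is negative. Using $\langle x,Px\rangle=|Px|^2$, and likewise for $P'$, we find

$$
\begin{aligned}
M^2|p_j|^2&=1+a(a\pm2)|Px|^2+b(b\pm2)|P'x|^2+2ab\langle Px,P'x\rangle\\
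&\le1+(a+b)(a+b\pm2)\tau^2\\
&=1+(M^2-1)\tau^2\le M^2r^2 .
\end{aligned}
$$

The whole path thus lies in the ball of radius $r$. On the event of Lemma 1(b) with $\ell=2K$, equations (6) and (14) give

$$
|f(x)-f'(x)|\le M\|f(X)-f'(X)\|_\infty+2ML\eta_d .
$$

As in (9), the rule

$$
\hat f(x;X,y)=\inf_{f'\in\mathcal F(x)}\{f'(x)+M\|y-f'(X)\|_\infty\}
$$

is finite and $M$-stable. It errs by at most $2ML\eta_d$ on exact labels, and so by at most $M\varepsilon+2ML\eta_d$ on perturbed ones. ∎

Setting $\varepsilon=0$ shows that the consistency threshold (5) is the same for every fixed number of indices.

## V. Conclusions

The factor $\sqrt{1-e^{-2\alpha}}$ found for kernel smoothing in [1] is the radius of the ball filled by the projected sample. A rule that must handle every link can reach beyond this ball only by chaining comparisons between candidate targets. Each comparison adds one to the amplification of label errors, and their number must be odd. This gives one answer to the question raised in [1]. A direct smoother obeys a maximum principle, and any improvement on its re-scaling that holds for all smooth links must triple its sensitivity to the labels.

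Theorems 1–3 concern fixed $\Lambda$ and do not constrain rules whose sensitivity grows with $d$. Our optimal rules search over all index directions, and we make no claim about their efficiency. It would be useful to find a simple 3-stable algorithm that reaches the threshold $n=(9/8)^{d/2}$. Anisotropic data are another natural next case, since the ball is then replaced by a body that depends on the direction of projection.

## Appendix A: Proof of Lemma 1

Let $U$ be a $d\times\ell$ matrix with orthonormal columns, and let $x$ be uniform on the sphere. Then $U^\top x$ has density proportional to $(1-|t|^2)^{(d-\ell-2)/2}$ on the unit ball of $\mathbb R^\ell$.

(a) We may assume $R<1$. For $\ell=2$, integration gives $\Pr(|U^\top x|>R)=(1-R^2)^{(d-2)/2}$. By rotation invariance, the same formula holds for a fixed point and a random plane. The union bound $n(1-R^2)^{(d-2)/2}$ tends to zero because $1-R^2<e^{-2\alpha}$.

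(b) It suffices to treat rank exactly $\ell$. Put $\eta=4(\ell+2)\log d/(rd)$ and take $d$ large. The normalizing constant of the density is at least the reciprocal of the volume of the unit ball. A ball of radius $\eta$ centered in $\{|t|\le r-2\eta\}$ therefore has probability at least

$$
\eta^\ell\big(1-(r-\eta)^2\big)^{d/2}\ge\eta^\ell(1-r^2)^{d/2}(1+r\eta)^{d/2}\ge\frac{\eta^\ell e^{r\eta d/4}}n\ge\frac{d^2}n .
$$

It contains none of the $n$ projected inputs with probability at most $e^{-d^2}$.

Take an $\eta$-net of such centers and an $\eta$-net of the matrices $U$ in the Frobenius norm. There are $e^{O(d\log d)}$ pairs. With probability at least $1-e^{-d}$, the ball is occupied for every pair.

Given any $U$ and $|p|\le r$, the point $U^\top p$ is within $3\eta$ of a center in the net. Replacing $U$ by its net point moves each projected input by at most $\eta$. Thus some input satisfies $|U^\top(x_\mu-p)|\le5\eta$, and we take $\eta_d=5\eta$. ∎

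## Appendix B: Table of notation

| Quantity | Here | In [1] |
|---|---|---|
| Radius of the input sphere | $1$ | $\sqrt d$ |
| Overlap $\rho$ | $\langle w,x\rangle$ | $\langle w,x\rangle/d$ |
| Edge of the projected sample | $r$ | $r_*$ in the condensed phase |
| Re-scaling | $\sigma(\rho)$ | $r_*\rho$ |
| Stability constant | $\Lambda$ | equal to 1 for NW |
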